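# Distance-Ordered Decoding in Adaptive NOMA/OMA Loses at Most a Factor $e^{1/e}$ in Age Drop and Peak Age

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a base station that sends status updates to $N$ clients by adaptive non-orthogonal/orthogonal multiple access (NOMA/OMA), with independent Rayleigh fading, statistical channel knowledge, a common packet rate and a per-slot power limit. Schedulers for this system customarily decode the served clients from the farthest to the nearest, whatever their Age of Information (AoI). We ask how much is lost by not choosing the decoding order freely in each slot. For the expected weighted AoI drop in a slot, and for the optimal long-term peak AoI, we determine the worst-case loss exactly. It is a factor $5/4$ for two clients and a factor $e^{1/e}\approx1.445$ when the number of clients is unrestricted. The upper bounds hold at every rate and SNR and for all distances and weights. For the optimal average AoI, we show that the worst-case factor lies between $e^{1/e}$ and $2e^{1/e}$. Finally, when the rate, the SNR and finitely many client classes are fixed and all classes grow equally, the factor for average AoI tends to one.

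## I. Introduction

The Age of Information (AoI) of a client is the time since its newest received update was generated [2]. NOMA can lower the AoI because a base station (BS) may superpose several updates in one slot, which the clients separate by successive interference cancellation (SIC) [3]. Wang, Chen, Zhao, Li, Popovski and Vucetic [1] studied a BS that switches adaptively between NOMA and OMA. In their multi-client scheduler, the current ages determine which clients are served and with what power. The decoding order is fixed by distance.

This last choice is a real restriction. The message decoded first occupies the most reliable layer, and a near client with a very stale update may need that layer more than a far client does. Under the distance order, the BS can protect the near client only by protecting every farther served client at least as well, or by dropping those clients. One stale client can thus constrain arbitrarily many others. This leads to our question: *how much freshness can be lost by decoding in order of distance?*

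### A. Contributions

All results concern the multi-client model of [1], recalled in Section II.

- For two clients, freeing the decoding order increases the optimal expected AoI drop in a slot by at most a factor $5/4$. This constant is sharp (Theorem 1).
- For any number of clients, the factor is at most $e^{1/e}$. This constant is also sharp, and no order determined by the distances alone has a better worst case (Theorem 2). The networks that approach it have many clients and a small packet rate.
- The same two constants are the exact worst-case factors for optimal peak AoI. For optimal average AoI, we locate the worst-case factor in $[e^{1/e},2e^{1/e}]$, but do not determine it (Theorem 3).
- With a fixed rate, a fixed SNR and finitely many equally growing classes of identical clients, the distance order is asymptotically optimal for average AoI (Theorem 4).

### B. Related Work

The distance order is a common assumption under statistical channel knowledge [1], [4]. It is known not to be optimal in general. For prescribed outage probabilities, the appropriate order depends on those probabilities [5], [7]. For weighted max-min outage balancing, it sorts the clients by weighted mean gain [6]. These works identify the best order for their criteria. We instead bound the loss from keeping the distance order, when client selection and power are optimized on both sides.

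The accuracy of distance as a proxy for instantaneous channel strength was analyzed in [8]. In the AoI literature, a fixed order was compared with an optimized one by simulation in [9], and the decoding order was optimized for an uplink version-age problem in [10]. To our knowledge, no bound on the loss that is uniform in the number of clients was previously known.

We borrow several tools. The relations between throughput, peak AoI and average AoI come from [11], [12]. Lemma 1 uses the tangent line behind the convex approximation in [1]. Lemma 3 combines the exchange property of laminar convex functions [13] with the use of adjacent Lagrangian optima, as in [14]. Theorem 4 assigns each layer to the class that values it most, as Tse and Yates do for ergodic fading broadcast channels [15].

### C. Organization

Section II gives the model. Sections III and IV treat a single slot, for two clients and for many clients. Section V treats long-term AoI, and Section VI concludes. Most proofs are in the appendices.

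## II. System Model

A BS serves clients $1,\dots,N$ at distances $d_1\ge\dots\ge d_N>0$. In slot $t$, the channel to client $i$ is $d_i^{-\tau/2}g_i(t)$, where the $g_i(t)$ are independent $\mathcal{CN}(0,1)$ variables. Each client knows its own channel. The BS knows the channel statistics and receives error-free acknowledgments. Fresh packets are always available, and all have rate $R>0$. The power limit per slot is normalized to one, and the transmission SNR is $\rho$. Put
$$\beta=2^R,\qquad a_i=(\beta-1)d_i^\tau/\rho,\qquad\text{so that}\quad a_1\ge\dots\ge a_N>0 .$$

In each slot the BS chooses an ordered list $m(1),\dots,m(K)$ of distinct clients and powers $p_{m(k)}$. The case $K=1$ is OMA. Client $m(k)$ decodes the first $k$ messages successively. Following [1], define the *effective powers*
$$x_{m(k)}=p_{m(k)}-(\beta-1)\sum_{l>k}p_{m(l)},$$
which may be assumed positive. The total power is $\sum_k\beta^{k-1}x_{m(k)}$. Client $i=m(k)$ receives its update if and only if $|g_i|^2\ge a_i/\min_{l\le k}x_{m(l)}$.

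Replacing the effective powers by their running minima changes no delivery event and uses no more power. We may therefore assume that they are nonincreasing along the list; see also [1, Lemma 1] and [6, Theorem 1]. An action is then a vector $x\ge0$, with $x_i=0$ for unserved clients. Client $i$ succeeds with probability
$$q_i(x)=e^{-a_i/x_i},$$
read as zero when $x_i=0$.

Write $x_{[1]}\ge x_{[2]}\ge\cdots$ for the sorted entries of $x$. The actions available with a **free** order and with the **distance** order are
$$\mathcal A_F=\Big\{x\ge0:\ W(x):=\sum_k\beta^{k-1}x_{[k]}\le1\Big\},$$
$$\mathcal A_D=\{x\in\mathcal A_F:\ x_i\ge x_j\text{ whenever } i<j \text{ and } x_ix_j>0\}.$$
Both sets are compact. Ties in distance are broken by index.

The age $\Delta_i(t)$ starts at one, returns to one after a delivery, and otherwise grows by one. The clients have weights $w_i>0$ with $\sum_iw_i=1$. Apart from the unit increase due to time, the expected weighted AoI drop in a slot is $\sum_i c_iq_i(x)$, where $c_i=w_i\Delta_i(t)$.

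**Problem 1.** For $c\ge0$ and $X\in\{F,D\}$, find
$$V_X(c)=\max_{x\in\mathcal A_X}\sum_i c_iq_i(x).$$

The case $X=D$ is Problem 3 of [1]. Throughout, we write $\gamma=e^{1/e}=1.44466\ldots$

## III. The Two-Client System

**Theorem 1.** *If $N=2$, then $V_F(c)\le\frac54V_D(c)$ for all $c\ge0$ and all system parameters. The constant cannot be reduced.*

*Proof.* See Appendix A.

The proof simulates a reversed order by randomizing between two actions: swapping the two layers, and serving only the near client.

## IV. Extension to Multiple Clients

### A. The Worst-Case Loss

**Theorem 2.** *For every $N$, all system parameters and all $c\ge0$,*
$$V_F(c)\le e^{1/e}\,V_D(c).$$
*No smaller constant holds for all networks, even if the distance order is replaced by any other order determined by the distances alone.*

The constant arises as follows. Suppose that client $i$ has success probability $q_i=e^{-a_i/x_i}$. Instead, select it with probability $q_i$ and give it effective power $ea_i$. These powers respect the distance order, and the success probability becomes $q_i/\gamma$. The mean effective power does not increase, because $ea_ie^{-a_i/x_i}\le x_i$.

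This construction meets the power limit only on average. The main work is to meet it in every slot with no further loss. We do so in three steps, keeping the strongest layer of the free optimum intact and giving it to the farthest selected client.

Fix $c$, and write $V=V_F(c)$ and $D=V_D(c)$. Let $x$ attain $V$, with $x_i=0$ whenever $c_i=0$. If $x$ serves at most one client, then $V=D$. Otherwise, discard the unserved clients and renumber the others $1,\dots,K$ in the same order. Let $P=\max_ix_i$, which is less than one. Define
$$\phi(z)=\begin{cases}ze^{1-z},&0\le z\le1,\\ 1,&z\ge1,\end{cases}\qquad z_i=\frac{a_i}{P},\qquad b_i=c_ie^{-z_i},\qquad \sigma_i=P\phi(z_i).$$
Since $\phi$ is nondecreasing, $\sigma_1\ge\dots\ge\sigma_K>0$.

For a set $S=\{m(1)<m(2)<\cdots\}\subseteq\{1,\dots,K\}$, call $m(1)$ its *head*. Define its *value* and its *load* by
$$b(S)=\sum_{i\in S}b_i,\qquad \ell(S)=\frac1{1-P}\sum_{k\ge2}\beta^{k-1}\sigma_{m(k)} .$$

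### B. Step 1: Replacing the Free Optimum by a Random Set

**Lemma 1.** *(i) $z_i\le2$ for every $i\ge2$. (ii) There is a random set $T$ with $\mathbb E\,b(T)=V$ and $\mathbb E\,\ell(T)\le1$.*

*Proof.* See Appendix B.

### C. Step 2: Serving a Set in Distance Order

Let $\psi(s)=\max\{s/e,\ 2(s-1)\}$ for $s\ge0$. This function is convex and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1/e$.

**Lemma 2.** *Let $S$ be a nonempty set with head $j$, and let $0\le\delta\le b_j$. Then $\delta\le D$ and*
$$b(S)\le\delta+(D-\delta)e^{\psi(\ell(S))}. \tag{1}$$

*Proof.* See Appendix C.

### D. Step 3: Reduction to Two Neighboring Sets

**Lemma 3.** *At least one of the following holds.*

*(a) Some nonempty set $S$ has $\ell(S)\le1$ and $b(S)\ge V$.*

*(b) There are nonempty sets $S_0,S_1$ and $f\in(0,1)$ such that $\ell(S_0)<1<\ell(S_1)$ and*
$$(1-f)\ell(S_0)+f\ell(S_1)=1,\qquad (1-f)b(S_0)+fb(S_1)\ge V.$$
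*Moreover, $\delta:=b(S_1)-b(S_0)$ is positive, and $\delta\le b_j$ whenever $j$ is the head of $S_0$ or of $S_1$.*

*Proof.* See Appendix D.

*Proof of Theorem 2.* In case (a), Lemma 2 with $\delta=0$ gives $V\le\gamma D$.

In case (b), put $\ell_k=\ell(S_k)$. We have $V\le b(S_0)+f\delta=b(S_1)-(1-f)\delta$. Applying (1) to each set gives
$$V\le(1+f)\delta+(D-\delta)e^{\psi(\ell_0)}, \tag{2}$$
$$V\le f\delta+(D-\delta)e^{\psi(\ell_1)}. \tag{3}$$

Let $\eta=\gamma-1$, and note that $\eta>4/9>1/e$. If $f\le\eta$, then (2) already gives $V\le\gamma D$.

Otherwise, put $\kappa=f-\eta\in(0,1)$ and $d=1-\ell_0\in(0,1]$. Adding $1-\kappa$ times (2) to $\kappa$ times (3) yields
$$V\le\gamma\delta+(D-\delta)H(d),\qquad H(d)=(1-\kappa)e^{\psi(1-d)}+\kappa e^{\psi(1+d(1-f)/f)}.$$
The function $H$ is convex on $[0,1]$, and $H(0)=\gamma$. It therefore suffices to prove $H(1)\le\gamma$.

With $s=1/f$, we have $H(1)=1-\kappa+f(1-\eta s)e^{\psi(s)}$. The inequality $u\le e^{u-1}$ bounds both branches of $\psi$:
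$$(1-\eta s)e^{s/e}\le e^{(1/e-\eta)s}\le1,$$
$$(1-\eta s)e^{2s-2}\le\tfrac29\big(\tfrac92-2s\big)e^{2s-2}\le\tfrac29e^{3/2}<1 .$$
The last step holds because $e^3<81/4$. Hence $H(1)\le1-\kappa+f=\gamma$, and $V\le\gamma D$.

Sharpness is proved in Appendix E. ∎

## V. Long-Term Information Freshness

A policy may be randomized and may use the entire history. Its weighted average AoI is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_iw_i\Delta_i(t).$$

Let $U_i(T)$ count the deliveries to client $i$ in slots $1,\dots,T-1$. Up to slot $T$, its age curve consists of $U_i(T)+1$ ramps whose peaks sum to $T$. Accordingly, we define the weighted peak AoI as
$$\limsup_{T\to\infty}\sum_i\frac{w_iT}{1+\mathbb EU_i(T)} .$$

**Problem 2.** For $X\in\{F,D\}$, find the infimum $\bar\Delta_X$ of the average AoI, and the infimum $\hat\Delta_X$ of the peak AoI, over policies with actions in $\mathcal A_X$.

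### A. Worst-Case Networks

Let $\mathcal C_X$ be the convex hull of $\{q(x):x\in\mathcal A_X\}$. This is the region of achievable delivery rates. It is compact, and it is downward closed in the nonnegative orthant because any client can be dropped from an action. Theorem 2 and the separating hyperplane theorem give the following.

**Corollary 1.** *$\mathcal C_F\subseteq e^{1/e}\,\mathcal C_D$. If $N=2$, then $\mathcal C_F\subseteq\frac54\mathcal C_D$ by Theorem 1.*

Thus one randomized distance-ordered policy preserves at least $69\%$ of the delivery rate of every client simultaneously.

**Theorem 3.**

*(i) Every network satisfies $\hat\Delta_D\le e^{1/e}\hat\Delta_F$, and every two-client network satisfies $\hat\Delta_D\le\frac54\hat\Delta_F$. Neither constant can be reduced.*

*(ii) Every network satisfies $\bar\Delta_D\le e^{1/e}(2\bar\Delta_F-1)$. There is a sequence of networks along which $\liminf\bar\Delta_D/\bar\Delta_F\ge e^{1/e}$.*

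*Proof.* See Appendix F.

The lower bound in (ii) holds against all distance-ordered policies, including those that react to acknowledgments. It requires an argument beyond delivery rates.

### B. Large Populations

In the networks that approach $e^{1/e}$, the number of superposed layers grows with the population. The loss disappears if only the population grows.

**Theorem 4.** *Fix $R$, numbers $\alpha_1>\dots>\alpha_L>0$, and positive $\omega_1,\dots,\omega_L$ with sum one. Suppose that class $l$ consists of $n$ clients with $a_i=\alpha_l$ and $w_i=\omega_l/n$. Then $\bar\Delta_D/\bar\Delta_F\to1$ as $n\to\infty$.*

*Proof.* See Appendix G.

## VI. Conclusions

We quantified the cost of the distance order in adaptive NOMA/OMA with Rayleigh fading, a common rate and statistical channel knowledge. For the per-slot AoI drop and for peak AoI, the worst-case factor is exactly $5/4$ with two clients and exactly $e^{1/e}$ in general. For average AoI, it lies between $e^{1/e}$ and $2e^{1/e}$, and the loss vanishes for growing classes of identical clients. The exact constant for average AoI remains open, as does the sharp constant at a prescribed rate.

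## Appendix A: Proof of Theorem 1

Let $x\in\mathcal A_F\setminus\mathcal A_D$, so that $x_2>x_1>0$. Write $q=q(x)$ and
$$u=\exp\big(-a_2(1/x_1-1/x_2)\big)\in(0,1),\qquad \kappa=1+u(1-u)\le\tfrac54 .$$
The actions $(x_2,x_1)$ and $(0,x_2)$ belong to $\mathcal A_D$. Since $a_1\ge a_2$, their success vectors are at least $(q_1/u,\ uq_2)$ and $(0,q_2)$, respectively. Use the first action with probability $u/\kappa$, and the second otherwise. The mean success vector is at least $q/\kappa$. Hence $c\cdot q\le\frac54V_D(c)$.

For sharpness, take $a_1=a_2=(\ln2)/\beta$ and $c=(1,2)$. The action $x=\big((1-\beta^{-1/2})/\beta,\ \beta^{-1/2}\big)$ belongs to $\mathcal A_F$, and its value tends to $5/2$ as $\beta\to\infty$.

A distance-ordered action serving both clients has $x_2\le1/\beta$, hence $q_2\le1/2$, and so has value at most $2$. An action serving one client also has value at most $2$. ∎

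## Appendix B: Proof of Lemma 1

By the rearrangement inequality, $W(y)$ is the minimum of the linear forms obtained by assigning the coefficients $1,\beta,\beta^2,\dots$ to the entries of $y$ in any order.

(i) Suppose that two served clients both have $a_i/x_i>2$. Perturb their effective powers slightly in opposite directions, keeping constant a linear form that attains $W(x)$. Both signs of the perturbation are feasible. The function $u\mapsto e^{-a/u}$ is strictly convex on $(0,a/2)$, so one sign strictly increases the objective. This contradicts optimality.

Thus at most one client has $a_i/x_i>2$. Since $z_i\le a_i/x_i$ and $z_1\ge z_2\ge\cdots$, the claim follows.

(ii) Put $t_i=a_i/x_i\ge z_i$. Include client $i$ in $T$ independently with probability $\pi_i=e^{z_i-t_i}$. Then $\mathbb E\,b(T)=\sum_ic_ie^{-t_i}=V$. Also,
$$\frac{\pi_i\sigma_i}{x_i}=\begin{cases}t_ie^{1-t_i},&z_i\le1,\\[2pt] \dfrac{t_ie^{-t_i}}{z_ie^{-z_i}},&z_i\ge1.\end{cases}$$
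In both cases this is at most one, because $te^{-t}$ increases up to $t=1$ and decreases afterwards.

Define $\Lambda(y)=(1-P)^{-1}\sum_{k\ge2}\beta^{k-1}y_{[k]}$. Its coefficients $0,\beta,\beta^2,\dots$ are nondecreasing. Hence $\Lambda$ is also a minimum of linear forms with nonnegative coefficients, so it is concave and nondecreasing. Feasibility of $x$ gives $\Lambda(x)\le1$. Since $\ell(S)=\Lambda\big((\sigma_i\mathbf 1_{i\in S})_i\big)$, Jensen's inequality gives
$$\mathbb E\,\ell(T)\le\Lambda\big((\pi_i\sigma_i)_i\big)\le\Lambda(x)\le1 .\qquad∎$$

## Appendix C: Proof of Lemma 2

Give the head $j$ effective power $y_j=P$. Give every other $i\in S$ effective power $y_i=\min\{P,\ \sigma_i/\ell(S)\}$; if there is such an $i$, then $\ell(S)>0$. These powers are nonincreasing in $i$, and $W(y)\le P+(1-P)=1$. Thus $y\in\mathcal A_D$.

The head contributes $b_j$ to the objective. Every other $i\in S$ has $i\ge2$, so $z_i\le2$ by Lemma 1. For such a client,
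$$\frac{a_i}{y_i}-z_i=\max\Big\{0,\ \ell(S)\frac{z_i}{\phi(z_i)}-z_i\Big\}.$$
The function $z/\phi(z)$ equals $e^{z-1}$ on $(0,1]$ and $z$ on $[1,\infty)$, so it is convex. Evaluating at the endpoints $z\to0$ and $z=2$ bounds the right side by $\psi(\ell(S))$. Consequently,
$$D\ge b_j+(b(S)-b_j)e^{-\psi(\ell(S))}\ge\delta+(b(S)-\delta)e^{-\psi(\ell(S))}.$$
Both assertions follow. ∎

## Appendix D: Proof of Lemma 3

If the full set has load at most one, then (a) holds by Lemma 1. Assume otherwise.

**A Lagrangian problem.** Maximize $\mathbb E\,b(T)$ over distributions of $T$, subject to $\mathbb E\,\ell(T)\le1$. This is a finite linear program, with value at least $V$. Let $\lambda\ge0$ be an optimal multiplier. Call a set *optimal* if it maximizes $b-\lambda\ell$, and let $M$ be that maximum. The program has value $M+\lambda$, and an optimal distribution is supported on optimal sets.

If $\lambda=0$, only the full set would be optimal, which is infeasible. Hence $\lambda>0$, and the load constraint is tight. The empty set is not optimal, since singletons have positive value and zero load.

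If an optimal set has load exactly one, then (a) holds. Otherwise, there are optimal sets $S_0,S_1$ with $\ell(S_0)<1<\ell(S_1)$. Choose such a pair with $|S_0\triangle S_1|$ minimal, and choose $f$ so that the mean load is one. The mean value is then $M+\lambda\ge V$, and $\delta=\lambda(\ell(S_1)-\ell(S_0))>0$.

**The two sets are neighbors.** Put $\sigma_{K+1}=0$ and $\Phi(n)=\sum_{k=2}^n\beta^{k-1}$. The sequence $\Phi(0),\Phi(1),\dots$ is convex, and summation by parts gives
$$(1-P)\ell(S)=\sum_{k=1}^K(\sigma_k-\sigma_{k+1})\,\Phi\big(|S\cap\{1,\dots,k\}|\big). \tag{4}$$

Let $i=\min(S_0\triangle S_1)$. Denote by $A$ the one of the two sets that contains $i$, and by $B$ the other. Let $j=\min(B\setminus A)$, so that $j>i$. Define
$$A'=A-i+j,\qquad B'=B+i-j.$$
If $B\setminus A$ is empty, take $j=\infty$ and move only $i$.

For $i\le k<j$, the set $A$ has strictly more elements in $\{1,\dots,k\}$ than $B$ has. The exchange lowers the larger count by one and raises the smaller by one. All other prefix counts are unchanged. By (4) and convexity,
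$$\ell(A')+\ell(B')\le\ell(A)+\ell(B).$$
The total value is unchanged, so $A'$ and $B'$ are optimal.

Since $|A'\triangle B|<|A\triangle B|$, minimality forces $\ell(A')$ and $\ell(A)$ to lie on opposite sides of one. Since $A\triangle A'\subseteq A\triangle B$, minimality then forces $A'=B$. Thus $S_0\setminus S_1$ and $S_1\setminus S_0$ each have at most one element. As $\delta>0$, we have $S_1\setminus S_0=\{i^*\}$ for some $i^*$, and $\delta\le b_{i^*}$.

**The heads.** Let $j_0$ be the head of $S_0$, and let $S'=S_0-j_0+i^*$. For each $k\ge2$, the $k$th largest $\sigma_i$ in $S'$ is at most the $k$th largest in $S_0$. Hence $\ell(S')\le\ell(S_0)$.

Optimality of $S_0$ now gives $b_{i^*}\le b_{j_0}$. It also follows that $S_1\ne S'$, so $j_0\in S_1$. The head of $S_1$ is therefore $j_0$ or $i^*$, and $\delta\le b_{i^*}\le b_{j_0}$. ∎

## Appendix E: Sharpness in Theorem 2

Take $N=n+1$, all $a_i=1/n$, and $\beta>1$ with $\beta^N\le1+1/n$. Let $c_i=e/n$ for $i\le n$, and $c_N=e-1$.

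With a free order, put $\xi=(1+1/n)^{-1}(1+n^{-1/2})^{-1}$. Use $x_i=\xi/n$ for $i\le n$, and $x_N=\xi/\sqrt n$. This action is feasible. As $n\to\infty$, we have $q_i\to1/e$ for $i\le n$ and $q_N\to1$. Its value therefore tends to $e$.

For a distance-ordered action, put $t=1/(nx_N)\in(0,\infty]$. Every served client $i\le n$ has $t_i:=1/(nx_i)\le t$. It contributes
$$\frac en e^{-t_i}=x_it_ie^{1-t_i}\le x_i\phi(t).$$
Since $\sum_ix_i\le1$, the total value is at most $(e-1)e^{-t}+\phi(t)$. This expression decreases for $t\ge1$. For $t\le1$, it equals
$$(1+t-1/e)\,e^{1-t}\le e^{1-1/e}.$$
Hence $\liminf V_F/V_D\ge e^{1/e}$.

All distances in this example are equal. It therefore applies to any order determined by the distances alone, by giving the coefficient $e-1$ to the client decoded last. For the distance order, $V_F$ and $V_D$ are continuous in $(a_i)$, so this example and that of Appendix A may be perturbed to have distinct distances. ∎

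## Appendix F: Proof of Theorem 3

### 1) Standard relations

We recall the argument of [11], [12]. A ramp of length $k$ has area $k(k+1)/2$. The Cauchy–Schwarz and Jensen inequalities give
$$\frac1T\,\mathbb E\sum_{t=1}^T\Delta_i(t)\ge\frac12+\frac{T}{2(1+\mathbb EU_i(T))}. \tag{5}$$
Under any policy, $\mathbb EU(T)/(T-1)\in\mathcal C_X$. Conversely, each $\mu\in\mathcal C_X$ is realized by independent, identically distributed actions. Client $i$ then has both average and peak AoI equal to $1/\mu_i$. By compactness,
$$\hat\Delta_X=\min_{\mu\in\mathcal C_X}\sum_i\frac{w_i}{\mu_i},\qquad \frac{\hat\Delta_X+1}2\le\bar\Delta_X\le\hat\Delta_X. \tag{6}$$
Together with Corollary 1, this proves all the upper bounds in Theorem 3.

We also need a round-robin formula. Suppose that $m$ clients share a layer that succeeds independently in each slot with probability $\nu$, and that the turn passes on after each delivery. The time $Y$ between deliveries to one client is a sum of $m$ geometric variables. Its average AoI is therefore
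$$\frac{\mathbb EY^2}{2\,\mathbb EY}+\frac12=\frac{m+1}{2\nu}. \tag{7}$$

### 2) Sharpness for peak AoI

The weights need not be normalized when we take ratios. Take $c$ and the free action $x$ from Appendix A or E. Put $\mu=q(x)>0$ and $w_i=c_i\mu_i^2$. Then $\hat\Delta_F\le c\cdot\mu$. For $\mu'\in\mathcal C_D$, the Cauchy–Schwarz inequality gives
$$\sum_i\frac{c_i\mu_i^2}{\mu_i'}\ge\frac{(c\cdot\mu)^2}{V_D(c)}.$$
Thus $\hat\Delta_D/\hat\Delta_F\ge c\cdot\mu/V_D(c)$, which proves sharpness in (i).

### 3) The lower bound for average AoI

Write $\epsilon=1/e$ and $\theta=1/\gamma=e^{-\epsilon}$. For an integer $m$, let $N=m^4+m$ and $a=m^{-3}$. Choose $\beta>1$ with $\beta^N\le1+1/m$, and any nonincreasing $a_i\in[a,(1+1/m)a]$.

Call the first $m^4$ clients *light*, and give each the weight $2\epsilon^2/m^5$. Call the last $m$ clients *heavy*, and give each the weight $(1-\epsilon)/m$.

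**Free order.** Let $\xi=(1+1/m)^{-3}$. Serve every heavy client in every slot with $x_i=\xi ma_i$. Split the light clients into $m^3$ groups of size $m$. Serve each group in round robin with $x_i=\xi a_i$.

The total power is at most $\beta^N\xi(1+1/m)^2\le1$. The heavy and light success probabilities tend to $1$ and $\epsilon$, respectively. By (7), the weighted average AoI tends to $(1-\epsilon)+\epsilon=1$.

**Distance order.** Fix any policy. Let $x^{\min}_t$ be the smallest effective power of a light client served in slot $t$. Put
$$y_t=\max\{\epsilon,\ e^{-a/x_t^{\min}}\},$$
with $y_t=1$ if no light client is served. Define
$$u_t=y_t-\theta,\qquad s_T=\frac1T\sum_{t=1}^T\mathbb E\,(u_t+u_t^2).$$
We bound the two groups in terms of $s_T$.

*Light clients.* Given the action, the expected number of light deliveries in slot $t$ is at most
$$\sum_{i\text{ light, served}}\frac{x_i}{a}\cdot\frac a{x_i}e^{-a/x_i}\le m^3(-y_t\ln y_t).$$
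For $0<y\le1$ and $u=y-\theta$, Taylor's formula gives
$$-y\ln y=\epsilon\theta-(1-\epsilon)u-u^2\int_0^1\frac{1-r}{\theta+ru}\,dr .$$
The integral decreases in $y$. At $y=1$, it equals
$$\frac{\theta+\epsilon-1}{(1-\theta)^2}=0.6341\ldots>0.6321\ldots=1-\epsilon.$$
Hence $-y\ln y\le\epsilon\theta-(1-\epsilon)(u+u^2)$.

By (5) and the harmonic-mean inequality, the light clients' contribution to the weighted average over $T$ slots is at least
$$\frac{\epsilon^2}{m/T+\epsilon\theta-(1-\epsilon)s_T}\ \ge\ \epsilon\gamma+(1-\epsilon)\gamma^2s_T-\frac{\gamma^2m}T. \tag{8}$$
The last step uses the tangent to $\epsilon^2/z$ at $z=\epsilon\theta$.

*Heavy clients.* Under the distance order, a heavy client can succeed only if $|g_i(t)|^2\ge-\ln y_t$. Let $\tilde\Delta_i(t)\le\Delta_i(t)$ be an auxiliary age that resets exactly on this event. Given the past and the current action, these resets are independent, each with probability $y_t\ge\epsilon$. In particular, $\mathbb E\tilde\Delta_i(t)^2\le2e^2$.

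Put $Z_t=m^{-1}\sum_{i\text{ heavy}}\tilde\Delta_i(t)-\gamma$. The conditional mean of $Z_{t+1}$ is
$$Z_t'=(1-y_t)Z_t-\gamma u_t,$$
and its conditional variance has expectation at most $e^2/(2m)$.

Let $\Psi(Z)=Z^2/2-\gamma Z$. Expanding, and using $\gamma y_t=1+\gamma u_t$, gives the identity
$$Z_t+\gamma^2(u_t+u_t^2)+\Psi(Z_t)-\Psi(Z_t')=\tfrac12(\gamma u_t-y_tZ_t)^2+y_t(1-y_t)Z_t^2 .$$
The right side is nonnegative. Moreover, $\mathbb E\Psi(Z_{t+1})\le\mathbb E\Psi(Z_t')+e^2/(4m)$, and $\Psi$ is bounded below. Taking expectations and summing over $t$, the heavy clients' contribution is at least
$$(1-\epsilon)\Big(\gamma-\gamma^2s_T-\frac{e^2}{4m}\Big)-O(1/T). \tag{9}$$

The terms in $s_T$ cancel when (8) and (9) are added. Every distance-ordered policy therefore has weighted average AoI at least $\gamma-e^2/(4m)$. Letting $m\to\infty$ completes the proof. ∎

## Appendix G: Proof of Theorem 4

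A *template* is a finite list of layers $x_1\ge x_2\ge\dots>0$ with $\sum_k\beta^{k-1}x_k\le1$, together with a class label $l_k$ for each layer. It is *sorted* if the labels are nondecreasing. Its throughput vector is
$$Q_l=\sum_{k:\,l_k=l}e^{-\alpha_l/x_k}\le\frac1{e\alpha_l}.$$
Let $\mathcal Q$ and $\mathcal Q'$ be the closed convex hulls of the throughput vectors of all templates and of sorted templates, respectively. Both are compact and downward closed.

Given $c>0$, relabel layer $k$ with the smallest $l$ that maximizes $\ln c_l-\alpha_l/x_k$. This does not decrease $c\cdot Q$. It also produces a sorted template, since $\alpha_l$ decreases in $l$ and $1/x_k$ is nondecreasing in $k$. By separation, $\mathcal Q=\mathcal Q'$.

Let $\Gamma=\min_{Q\in\mathcal Q}\sum_l\omega_l/Q_l$, which is positive and finite. The class sums of any $\mu\in\mathcal C_F$ form a vector in $\mathcal Q$. Thus (6) and the harmonic-mean inequality give $\bar\Delta_F\ge n\Gamma/2$.

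For $\zeta>0$, choose a finite mixture of sorted templates, with probabilities $\lambda_j>0$, whose mean throughput $Q$ satisfies $\sum_l\omega_l/Q_l\le\Gamma+\zeta$. Draw a template from this mixture independently in each slot. Layer $k$ of template $j$, with label $l$, then acts as a server with success probability $\nu_{jk}=\lambda_je^{-\alpha_l/x_k}$ per slot.

Split class $l$ into consecutive blocks, one for each of its servers, taken in lexicographic order of $(j,k)$. The block sizes can be chosen at most $n\nu_{jk}/Q_l+1$. Serve each block in round robin, and omit the layers of empty blocks. Every resulting action is distance-ordered.

By (7), each client in block $(j,k)$ has average AoI at most $n/(2Q_l)+1/\nu_{jk}$. The mixture does not depend on $n$, so
$$\limsup_{n\to\infty}\bar\Delta_D/n\le(\Gamma+\zeta)/2.$$
Since $\zeta$ is arbitrary and $\bar\Delta_D\ge\bar\Delta_F\ge n\Gamma/2$, the ratio tends to one. ∎
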